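# Steering from Uncertain Quotients: Polynomial, Exponential, and Impossible Phases for Contrast Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the random quotient model of activation steering, a contrast pair is a target vector plus noise plus an arbitrary element of a random nuisance span. When the spans are labeled exactly, a signal of norm $b$ in noise of level $\sigma$ is either undetectable or detectable from order $\sigma^2/b^2$ pairs. We ask which sample complexities can occur when the labels are noisy, partial, or absent. For every finite coactivation law and labeling mechanism, the answer is polynomial in $\sigma/b$, or $\exp(\Theta(\sigma^2/b^2))$, or infinite. A matching condition separates the last two phases. The first two are separated by a connectivity condition on the intersection of the nuisance spans with their translates. We give one estimator that adapts to all three phases, and we find the exact constant in the exponent for a single coactivating subspace. Already in three dimensions, laws with the same information operator realize every phase and arbitrarily large polynomial degrees.

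## 1 Introduction

Steering vectors are computed from activation differences that mix the intended concept with style, topic, and other features. Nguyen et al. (2026) model these features as an arbitrary vector in a random span. They show that the mean $\mathcal I_c$ of the projectors removing those spans governs identifiability and sample complexity, provided each span is known.

In applications, the span comes from an annotator, such as a lexical rule or a sparse autoencoder, and the annotator can be wrong. Suppose its error law is known, and we wish to check a candidate steering vector on fresh pairs. How many pairs are needed to rule out that the apparent signal is pure nuisance? In particular, which growth rates are possible as the signal weakens?

We show that there are exactly three phases, and we give a finite criterion that places every direction in one of them. The criterion examines the activations that can be explained both with and without the signal. If the two explanations can put equal probability on each such point, detection is impossible. If they can only put equal probability on connected families of such points, detection is possible but takes exponentially many pairs. In every other case, polynomially many pairs suffice, however large the nuisance amplitudes are. The middle phase is empty under exact labels, and $\mathcal I_c$ does not determine the phase otherwise.

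## 2 Related Work

Mean activation differences are the standard source of steering vectors (Turner et al., 2023; Rimsky et al., 2024). We use the observation model of Nguyen et al. (2026), whose unidentifiable subspace is the intersection of all nuisance spans. Their proof that everything else is identifiable uses the true projectors. Venkatesh and Kurapath (2026) study a different ambiguity, between vectors with the same downstream behavior.

The closest statistical work concerns mean-shift contamination, which is the unlabeled case where every span is $\{0\}$ or $\mathbb R^d$. Building on the Fourier method of Cai and Jin (2010), Kotekal and Gao (2025) determine the univariate minimax rate up to constants. At a fixed contamination level, accuracy $\varepsilon$ costs $\exp(\Theta(\varepsilon^{-2}))$ samples. Diakonikolas et al. (2025) give an efficient multivariate algorithm, and Diakonikolas et al. (2026) treat other noise laws. From this literature we borrow the matching of characteristic functions and the use of Gaussian-weighted moments. We extend the classification to arbitrary arrangements of spans, and we identify the constant in the exponent of the two-point problem. Liu et al. (2021) study coordinate-level corruption in which the adversary overwrites entries, whereas here the noise survives.

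Matched moments are a standard route to polynomial lower bounds for Gaussian mixtures (Wu and Yang, 2020). Repeatedly confining a measure to zero sets of nonnegative polynomials is the idea behind the core variety (see di Dio and Schmüdgen, 2018). Putinar and Scheiderer (2006) relate moment determinacy to the geometry of the support. Our setting has two measures with prescribed masses on translated subspaces, and we determine exactly when their low frequencies can agree.

We also use tests between convex sets and estimators built from them (Le Cam, 1973; Birgé, 2006), the weighted marriage theorem (Strassen, 1965), and the interpolation formula behind the Bernstein–Boas inequality (Boas, 1954, Chapter 11).

## 3 Problem Setup

There are $n$ possible supports $S$. Each has a nuisance span $U_S\subseteq\mathbb R^d$, and $P_S$ is the orthogonal projector onto $U_S^\perp$. Pair $i$ produces

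$$Y_i=\beta+u_i+\xi_i,\qquad u_i\in U_{S_i},\qquad \xi_i\sim N(0,\sigma^2I_d).$$

We observe $(Y_i,Z_i)$ for $i\le m$, where $Z_i$ is a label from a finite set. The pairs $(S_i,Z_i)$ are independent draws from a known law, and $\pi_z$ denotes the conditional law of $S$ given $Z=z$. We discard supports and labels of probability zero. Exact labels correspond to $Z=S$, and unlabeled data to constant $Z$.

The nuisances are unbounded, and they may be randomized and depend on all supports and labels. The noises are independent of each other and of $(S_i,Z_i,u_i)_{i\le m}$. As in Nguyen et al. (2026), write

$$\mathcal I_c=\mathbb E P_S,\qquad \mathcal N=\ker\mathcal I_c=\bigcap_S U_S.$$

Let $m^*(v)$ be the least $m$ for which some test of $\beta=0$ against $\beta=v$ has both error probabilities at most $1/8$ under every choice of nuisances. By translation, this is also the cost of separating any two targets that differ by $v$.

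We rescale so that $\sigma=1$. A signal of norm $b$ in the unit direction $\theta$ then becomes $\varepsilon\theta$, with $\varepsilon=b/\sigma$. Constants $c,C,K>0$ may depend on the spans, the law of $(S,Z)$, and any fixed direction, radius, or degree.

The classification uses the following geometry. For a shift $v$, put

$$F_{ST}=U_S\cap(v+U_T).$$

This flat (affine subspace, possibly empty) consists of the noiseless activations explained both by target $0$ with support $S$ and by target $v$ with support $T$.

- A **link** is a nonempty set $E$ of ordered pairs $(S,T)$ whose flats are nonempty and have connected union.
- A **load** on $E$ is a pair $(a,a')$ of nonnegative vectors, indexed by supports, with equal sums. We require $a_S>0$ exactly when $S$ is a first entry in $E$, and $a'_T>0$ exactly when $T$ is a second entry.
- The shift $v$ is **linked** for a probability vector $\pi$ if $(\pi,\pi)$ is a finite sum of loads. It is **matched** if one-element links suffice.

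Equivalently, $v$ is matched when some coupling $(S,T)$ of $\pi$ with itself satisfies $v\in U_S+U_T$ almost surely. Write $\mathcal L(\pi)$ and $\mathcal M(\pi)$ for the linked and matched shifts, and set

$$\mathcal L=\bigcap_z\mathcal L(\pi_z),\qquad \mathcal M=\bigcap_z\mathcal M(\pi_z).$$

## 4 Estimators

An *admissible pair* for $\pi$ at shift $v$ consists of $\mu=\sum_S\mu_S$ and $\nu=\sum_S\nu_S$. Here $\mu_S$ and $\nu_S$ are nonnegative measures of mass $\pi(S)$, carried by $U_S$ and $v+U_S$ respectively. With $\varphi$ the standard Gaussian density, define

$$\Delta_z(v)=\inf\tfrac12\|(\mu-\nu)*\varphi\|_1,\qquad \Delta(v)=\mathbb E\Delta_Z(v),$$

where the infimum runs over admissible pairs for $\pi_z$.

The functions $(\nu-\mu)*\varphi$ form a convex subset of $L^1$. By the Hahn–Banach theorem, some $\psi_v(\cdot,z)$ with values in $[-1,1]$ has integral at least $2\Delta_z(v)$ against each of them. Put $f_v(\cdot,z)=\psi_v(\cdot,z)*\varphi$ and $\kappa_v=\mathbb E\sup_{x\in U_S}f_v(x,Z)$. Taking every $\mu_S$ and $\nu_S$ to be a point mass gives

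$$\mathbb E\inf_{x\in v+U_S}f_v(x,Z)\ge\kappa_v+2\Delta(v).\tag{1}$$

The evidence for $g+v$ against $g$ is

$$W(g,v)=\frac1m\sum_{i=1}^m\psi_v(Y_i-g,Z_i)-\kappa_v.$$

Our test chooses $\beta=v$ when $W(0,v)>\Delta(v)$. For estimation over $\|\beta\|\le B$, take a $1/m$-net $\mathcal G$ of that ball with $|\mathcal G|\le Cm^d$, and set

$$\hat\beta\in\arg\min_{g\in\mathcal G}\ \max_{g'\in\mathcal G}W(g,g'-g).\tag{2}$$

## 5 Theory

### 5.1 Identifiability

**Theorem 1 (Matching Criterion).** *The sets $\mathcal M$ and $\mathcal L$ are finite unions of subspaces, and $\mathcal N\subseteq\mathcal M\subseteq\mathcal L$. Under exact labels all three coincide. In general, $m^*(v)=\infty$ if and only if $v\in\mathcal M$.*

*Proof Sketch.* A matching lets both hypotheses generate the same noiseless activations. Without one, some family of spans carries more probability than the translated spans it meets, and a deconvolved indicator detects the excess. See Section A.2.

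### 5.2 Sample Complexity

Let $\ell(\theta)$ be the least degree such that, for some label, no finitely supported admissible pair at shift $\theta$ has equal moments through that degree. Put $\ell(\theta)=\infty$ if there is no such degree.

**Theorem 2 (Three Phases).** *Fix a unit vector $\theta$. For all sufficiently small $\varepsilon>0$:*

1. *If $\theta\notin\mathcal L$, then $\ell=\ell(\theta)$ is odd, $\ell\le2n^5$, and*
$$c\,\varepsilon^{-2\ell}\le m^*(\varepsilon\theta)\le\varepsilon^{-K}.$$
2. *If $\theta\in\mathcal L\setminus\mathcal M$, then*
$$e^{c/\varepsilon^2}\le m^*(\varepsilon\theta)\le e^{C/\varepsilon^2}.$$
3. *If $\theta\in\mathcal M$, then $m^*(\varepsilon\theta)=\infty$.*

Thus no finite law has a complexity such as $\exp(\log^2(1/\varepsilon))$, $\exp(1/\varepsilon)$, or $\exp(\varepsilon^{-3})$. Since $\mathcal L$ is a finite union of subspaces, either almost every direction is polynomial or none is.

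*Proof Sketch.* Along a flat shared by both hypotheses, a small reserve of nuisance mass can imitate any transport of mass at low frequencies. A link chains these transports together, and Gaussian noise suppresses the remaining frequencies exponentially.

Conversely, polynomials can isolate connected components, so agreement of finitely many moments already forces a decomposition into loads. Unbounded nuisances are handled by folding the measures into a ball of radius $O(\sqrt{\log(1/\varepsilon)})$, using translations that preserve the nearby spans. See Section A.3.

The next theorem requires no candidate direction.

**Theorem 3 (Simultaneous Recovery).** *Let $\|\beta\|\le B$. For all large $m$ and every choice of nuisances, the estimator (2) satisfies, with probability at least $1-1/m$,*

$$\operatorname{dist}(\hat\beta-\beta,\mathcal L)\le m^{-c},\qquad \operatorname{dist}(\hat\beta-\beta,\mathcal M)\le\frac{C}{\sqrt{\log m}}.$$

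The slowly decaying part of the error therefore lies on finitely many known subspaces. By Theorem 2, no procedure can uniformly resolve displacements of length $c/\sqrt{\log m}$ along a linked direction.

*Proof Sketch.* A union bound makes the separation $\Delta$ between $\hat\beta$ and the net point nearest $\beta$ of order $\sqrt{\log m/m}$. The lower bounds on $\Delta$ behind Theorem 2 are uniform in the shift. See Section A.4.

### 5.3 Explicit Phase Diagram

In the phase diagram of Nguyen et al. (2026), one subspace $U$ is active with probability $p$, and directions inside $U$ cost a factor $1/(1-p)$. The following theorem includes the unlabeled version of that model.

**Theorem 4 (Exact Exponent).** *Suppose the data are unlabeled and every span either contains $\theta$ or is orthogonal to it. Let $p=\Pr(\theta\in U_S)=1-\theta^\top\mathcal I_c\theta$. If $p\ge1/2$, then $\theta\in\mathcal M$. If $0<p<1/2$, then*

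$$\lim_{\varepsilon\to0}\varepsilon^2\log m^*(\varepsilon\theta)=4\arcsin^2\!\Big(\frac{p}{1-p}\Big).$$

For $d=1$, this is the exact exponent for separating two means under Gaussian mean-shift contamination.

*Proof Sketch.* One sinusoid of frequency $2a/\varepsilon$ separates the hypotheses when $(1-p)\sin a>p$. Below that threshold, an interpolation formula supplies nuisances that match all frequencies up to $2a/\varepsilon$. See Section A.5.

### 5.4 Imperfect Labels

Let $V_z$ be the sum of all spans with $\pi_z(S)>0$.

**Corollary 5 (Label Errors).** *Fix a unit vector $\theta$ and let $\varepsilon\to0$.*

1. *If $\theta\notin V_z$ for some $z$, then $m^*(\varepsilon\theta)=\Theta(\varepsilon^{-2})$. Otherwise $m^*(\varepsilon\theta)\ge c\,\varepsilon^{-6}$.*
2. *If every $\pi_z$ gives positive probability to some span containing $\theta$, then $m^*(\varepsilon\theta)\ge e^{c/\varepsilon^2}$.*

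The parametric rate therefore survives only when it can be attained by projecting out every span compatible with a label.

*Proof Sketch.* The first dichotomy is $\ell=1$ versus $\ell\ge3$. For the second claim, a span containing $\theta$ joins all supports into one link. See Section A.6.

## 6 Examples and Analysis

### 6.1 One Operator, Every Phase

In $\mathbb R^3$, arrange $n\ge3$ nuisance features evenly on a cone around $\theta=e_3$:

$$\gamma_j=\tfrac1{\sqrt3}\big(\sqrt2\cos(2\pi j/n),\ \sqrt2\sin(2\pi j/n),\ 1\big).$$

Each pair activates one uniformly chosen feature. Then $\mathcal I_c=\frac23I$ for every $n$.

**Proposition 6 (Parity on a Cone).** *Without labels, $\theta\in\mathcal M$ when $n$ is even. When $n$ is odd, for small $\varepsilon$,*

$$c\,\varepsilon^{-2n}\le m^*(\varepsilon\theta)\le C\varepsilon^{-2n}\log^n(1/\varepsilon).$$

*Proof Sketch.* Halfway between the two targets, the two families of lines cut out opposite regular polygons. These coincide for even $n$. For odd $n$, their moments first differ in degree $n$. See Section A.7.

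| Coactivation law in $\mathbb R^3$ | Exact labels | No labels |
|---|---|---|
| Cone, $n$ odd | $\Theta(\varepsilon^{-2})$ | $\varepsilon^{-2n+o(1)}$ |
| $U=\mathbb R^3$ with probability $1/3$, otherwise $\{0\}$ | $\Theta(\varepsilon^{-2})$ | $\exp\big((\pi^2/9+o(1))\varepsilon^{-2}\big)$ |
| Cone, $n$ even | $\Theta(\varepsilon^{-2})$ | $\infty$ |

Table 1: The number $m^*(\varepsilon e_3)$ for laws that all have $\mathcal I_c=\frac23I$.

### 6.2 Connectivity

A direction can be exponentially hard although it lies in no nuisance span. Take unlabeled coordinate planes $U_j=\{x_j=0\}\subset\mathbb R^3$ with probabilities $p_j$, and let $v=(1,1,1)$. The flats $F_{jj}$ are empty, so $v$ is matched exactly when $\max_jp_j\le1/2$.

The six lines $F_{jk}=\{x_j=0,\ x_k=1\}$ with $j\ne k$ extend a closed hexagon of edges of the unit cube. They form one link. If all $p_j$ are positive and one exceeds $1/2$, the direction is therefore exponential.

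If instead $p_3=0$, only the parallel lines $F_{12}$ and $F_{21}$ are available. The direction is then polynomial unless $p_1=p_2$.

## 7 Limitations

The results fix the arrangement and let the signal weaken. Constants can be large when there are many supports or nearly coincident spans. Very rare label errors may matter only for very weak signals.

Theorem 2 determines the phase in every case. It does not determine the polynomial degree or the exponential constant in general. We obtain those only in Theorem 4, the first case of Corollary 5, and Proposition 6.

We assume a known label law and known Gaussian noise that is independent of the nuisances. The estimator (2) is an existence result, with no claim of computational efficiency. We report no language-model experiments.

## 8 Conclusion

With uncertain supports, the cost of verifying a steering direction is polynomial, exponential in the squared noise-to-signal ratio, or infinite (Theorem 2). Matchings decide whether verification is possible, and connected families of shared explanations decide whether it is polynomial. The information operator, which suffices under exact labels, determines neither boundary (Table 1).

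## References

- L. Birgé. 2006. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 42(3).
- R. P. Boas. 1954. *Entire Functions*. Academic Press.
- J. Bochnak, M. Coste, and M.-F. Roy. 1998. *Real Algebraic Geometry*. Springer.
- T. T. Cai and J. Jin. 2010. Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.*, 38(1).
- P. J. di Dio and K. Schmüdgen. 2018. The multidimensional truncated moment problem: atoms, determinacy, and core variety. arXiv:1703.01497.
- I. Diakonikolas, G. Iakovidis, D. M. Kane, and S. Liu. 2026. Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130.
- I. Diakonikolas, G. Iakovidis, D. M. Kane, and T. Pittas. 2025. Efficient multivariate robust mean estimation under mean-shift contamination. arXiv:2502.14772.
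- S. Kotekal and C. Gao. 2025. Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.
- L. Le Cam. 1973. Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, 1(1).
- Z. Liu, J. Park, T. Rekatsinas, and C. Tzamos. 2021. On robust mean estimation under coordinate-level corruption. arXiv:2002.04137.
- K. Nguyen, L. Doan, H. Nguyen, H. Mai, N. Vu, P. Ho, N. Duong, and T. Do. 2026. Steering from random quotients: a sample-complexity theory of polysemantic contrast pairs.
- M. Putinar and C. Scheiderer. 2006. Multivariate moment problems: geometry and indeterminateness. *Ann. Sc. Norm. Super. Pisa Cl. Sci. (5)*, 5:137–157.
- N. Rimsky, N. Gabrieli, J. Schulz, M. Tong, E. Hubinger, and A. Turner. 2024. Steering Llama 2 via contrastive activation addition. In *ACL*.
- V. Strassen. 1965. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 36(2).
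- A. Turner, L. Thiergart, D. Udell, G. Leech, U. Mini, and M. MacDiarmid. 2023. Activation addition: steering language models without optimization. arXiv:2308.10248.
- S. Venkatesh and A. M. Kurapath. 2026. On the non-identifiability of steering vectors in large language models. arXiv:2602.06801.
- Y. Wu and P. Yang. 2020. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 48(4).

## A Full Proofs

### A.1 Preliminaries

For any fixed finite list of subspaces, there is $H\ge1$ such that every nonempty subfamily $\mathcal V$ satisfies

$$\operatorname{dist}\Big(x,\bigcap_{V\in\mathcal V}V\Big)\le H\max_{V\in\mathcal V}\operatorname{dist}(x,V).\tag{3}$$

Indeed, both sides are norms on the quotient by the intersection. An empty intersection means $\mathbb R^d$.

Cauchy–Schwarz and Plancherel give

$$\|G\|_1\le C\sum_{|\alpha|\le d}\|\partial^\alpha\widehat G\|_2.\tag{4}$$

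We also use the standard fact that two laws with $\chi^2$-divergence at most $\delta\le1$ need at least $c/\delta$ independent samples to be tested with both errors at most $1/8$.

**Lemma 7.** *We have $3/(4\Delta(v))\le m^*(v)\le24/\Delta(v)^2$. Moreover, for $t>0$, each of the inequalities*

$$W(g,v)<t+\|\beta-g\|,\qquad W(g,v)>2\Delta(v)-t-\|\beta-g-v\|\tag{5}$$

*holds with probability at least $1-2e^{-mt^2/8}$.*

*Proof.* Condition on all supports, labels, and nuisances. The terms $\psi_v(Y_i-g,Z_i)$ are independent, lie in $[-1,1]$, and have means $f_v(\beta-g+u_i,Z_i)$. The function $f_v(\cdot,z)$ is $1$-Lipschitz, so each mean lies between

$$\inf_{v+U_{S_i}}f_v(\cdot,Z_i)-\|\beta-g-v\|\quad\text{and}\quad\sup_{U_{S_i}}f_v(\cdot,Z_i)+\|\beta-g\|.$$

Unconditionally, the infima are i.i.d. in $[-1,1]$, and so are the suprema. Two applications of Hoeffding's inequality at deviation $t/2$, together with (1), give each part of (5). Taking $t=\Delta(v)$ proves the upper bound on $m^*$.

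Any admissible pairs, one for each label, can be realized by independent random nuisances. The total variation distance between the resulting $m$-sample laws is at most $m$ times the one-sample distance. A valid test requires it to be at least $3/4$. Take the infimum over pairs. ∎

### A.2 Matching Criterion

We first prove the structural claims of Theorem 1. Two flats, possibly the same one, satisfy

$$F_{ST}\cap F_{S'T'}\ne\emptyset\iff v\in(U_S\cap U_{S'})+(U_T\cap U_{T'}).$$

A finite union of flats is connected exactly when its intersection graph is connected. Let $V$ be the intersection of all subspaces on the right that contain $v$. Every link at $v$ is then a link at every point of $V$. There are finitely many possible $V$, so $\mathcal L(\pi)$ and $\mathcal M(\pi)$ are finite unions of subspaces. The same follows for $\mathcal L$ and $\mathcal M$.

The diagonal coupling gives $\mathcal N\subseteq\mathcal M$, and $\mathcal M\subseteq\mathcal L$ by definition. If $\pi$ is a point mass at $S$, then $\mathcal L(\pi)=\mathcal M(\pi)=U_S$. This proves the claim about exact labels.

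Choosing a nearest subspace in each $\mathcal M(\pi_z)$ and applying (3) gives

$$\operatorname{dist}(v,\mathcal M)\le H\max_z\operatorname{dist}(v,\mathcal M(\pi_z)),\tag{6}$$

and likewise for $\mathcal L$. Since $\Delta\ge\Pr(Z=z)\Delta_z$, it suffices to prove Lemmas 8 and 11 below for a single label with law $\pi$.

**Lemma 8.** *For small $r>0$, if $\operatorname{dist}(v,\mathcal M)\ge r$, then $\Delta(v)\ge e^{-C/r^2}$.*

*Proof.* Join $S$ to $T$ when $\operatorname{dist}(v,U_S+U_T)\le r/(2H)$. By (3), some $v'$ within $r/2$ of $v$ lies in all these sums. Since $v'$ is not matched, no coupling of $\pi$ with itself is carried by the joined pairs.

The weighted marriage theorem says that such a coupling exists if $\pi(A)\le\pi(N(A))$ for every set $A$, where $N(A)$ is the set of neighbors of $A$. Hence some $A$ has $\pi(A)-\pi(N(A))\ge\eta$. Here $\eta>0$ is the least positive difference between two subset probabilities, so it does not depend on $v$.

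Let $f_0$ indicate the points within $r/(4H)$ of $\bigcup_{S\in A}U_S$. Fix a Schwartz probability density $k$ whose Fourier transform is supported in the unit ball, and put $k_h(x)=h^{-d}k(x/h)$. Take $h=cr$, with $c$ so small that $k_h$ has mass at most $\eta/4$ outside radius $r/(4H)$.

Then $f=f_0*k_h$ takes values in $[0,1]$. It is at least $1-\eta/4$ on $U_S$ for $S\in A$. It is at most $\eta/4$ on $v+U_T$ for $T\notin N(A)$, because that flat is farther than $r/(2H)$ from every such $U_S$. Every admissible pair therefore has $\int f\,d(\mu-\nu)\ge\eta/2$.

Write $k_h=G*\varphi$, where $\widehat G(t)=\widehat k(ht)e^{\|t\|^2/2}$. By (4), $\|G\|_1\le e^{C/r^2}$. Thus

$$\eta/2\le\|f_0*G\|_\infty\,\|(\mu-\nu)*\varphi\|_1\le e^{C/r^2}\|(\mu-\nu)*\varphi\|_1.\qquad∎$$

*Completion of Theorem 1.* If $v\in\mathcal M$, put the coupling mass of each $(S,T)$ at one point of $F_{ST}$, in both $\mu_S$ and $\nu_T$. Then $\mu=\nu$ for each label, so $\Delta(v)=0$. If $v\notin\mathcal M$, Lemma 8 gives $\Delta(v)>0$. Apply Lemma 7. ∎

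### A.3 Three Phases

**Lemma 9 (Equal Moments Force Links).** *If a finitely supported admissible pair for $\pi$ at shift $v$ has equal moments through degree $2n^5$, then $v\in\mathcal L(\pi)$.*

*Proof.* We prove a stronger claim by induction on $j$. Let $\mu_S$ on $U_S$ and $\nu_T$ on $v+U_T$ be finitely supported nonnegative measures with arbitrary masses. Suppose that at most $j$ of them are nonzero, and that their sums $\mu,\nu$ have equal moments through degree $jn^4$. Then their pair of mass vectors is a sum of loads. The lemma is the case $j=2n$.

The total masses are equal, so the claim is trivial if either sum vanishes. This covers $j\le1$. Otherwise, let $A$ and $A'$ index the nonzero $\mu_S$ and $\nu_T$.

The nonnegative polynomial $\prod_{T\in A'}\|P_T(x-v)\|^2$ has degree at most $2n\le jn^4$ and integrates to zero against $\nu$. It therefore vanishes on the support of $\mu$. Symmetrically, $\prod_{S\in A}\|P_Sx\|^2$ vanishes on the support of $\nu$. So $\mu_S$ is carried by $\bigcup_{T\in A'}F_{ST}$, and $\nu_T$ by $\bigcup_{S\in A}F_{ST}$.

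Consider the nonempty flats indexed by $A\times A'$, and let $X$ be a connected component of their union. Each flat is contained in $X$ or disjoint from it. For disjoint flats $F=x+V$ and $F'=x'+V'$, we have $x-x'\notin V+V'$. Hence some affine function $l_{F,F'}$ equals $1$ on $F$ and $0$ on $F'$. The polynomial

$$1-\prod_{F\subseteq X}\Big(1-\prod_{F'\not\subseteq X}l_{F,F'}\Big)$$

equals $1$ on $X$, vanishes on the other components, and has degree at most $n^4$. Multiplying by it shows that $\mu|_X$ and $\nu|_X$ have equal moments through degree $(j-1)n^4$.

If some nonzero $\mu_S$ or $\nu_T$ vanishes on $X$, the induction hypothesis applies to the restrictions. Otherwise their masses form a load on the link $\{(S,T)\in A\times A':\emptyset\ne F_{ST}\subseteq X\}$. Sum over the components. ∎

**Lemma 10 (Folding).** *Fix $D$ and $B\ge1$. Let $\|v\|\le B$ and $R\ge2B$. For every admissible pair $(\mu,\nu)$ at shift $v$, there is another, $(\tilde\mu,\tilde\nu)$, supported within radius $(H+1)R$, such that*

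$$\max_{|\alpha|\le D}\Big|\int x^\alpha\,d(\tilde\mu-\tilde\nu)\Big|\le C\Big(R^D\|(\mu-\nu)*\varphi\|_1+e^{-R^2/20}\Big).$$

*Proof.* For $y\in\mathbb R^d$, let $y^*$ be its orthogonal projection onto the intersection of all spans within distance $R$ of $y$. By (3), $\|y-y^*\|\le HR$.

Move each point $x$ of $\mu_S$ or $\nu_S$ as follows. Draw $\zeta\sim N(0,2I)$ and put $y=x+\zeta$.

- If $\|\zeta\|\le R/2$, move $x$ to $x-y^*$. Here $\operatorname{dist}(y,U_S)\le R$, so $y^*\in U_S$ and the point stays on its flat.
- Otherwise, move it to $0$ in the case of $\mu_S$, and to $v$ in the case of $\nu_S$.

The resulting measures are admissible and have the stated support.

Let $w=\varphi*\varphi$ and $\rho=\mu-\nu$. We always have $\|x-y^*\|\le\|\zeta\|+HR$. A Gaussian tail bound for $\|\zeta\|>R/2$ therefore gives

$$\int x^\alpha\,d(\tilde\mu-\tilde\nu)=\iint(x-y^*)^\alpha w(x-y)\,d\rho(x)\,dy+O(e^{-R^2/20}).$$

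Expand $(x-y^*)^\alpha$ in powers $(x-y)^\gamma$. The coefficients depend only on $y$ and are bounded by $CR^D$.

Each $x^\gamma w(x)$ is a linear combination of derivatives of $w$. It is thus the convolution of $\varphi$ with an integrable function. Young's inequality gives

$$\int\Big|\int(x-y)^\gamma w(x-y)\,d\rho(x)\Big|\,dy\le C\|\rho*\varphi\|_1.$$

Summing over $\gamma$ proves the lemma. ∎

**Lemma 11 (Polynomial Separation).** *Fix $B\ge1$. For small $r>0$, if $\|v\|\le B$ and $\operatorname{dist}(v,\mathcal L)\ge r$, then $\Delta(v)\ge r^K$.*

*Proof.* By (6), assume there is one label and that $\mathcal L\ne\mathbb R^d$. Put $D=2n^5$. For large $L$, let $\delta(L)$ be the infimum of $\max_{|\alpha|\le D}|\int x^\alpha d(\mu-\nu)|$. The infimum runs over shifts with $\|v\|\le B$ and $\operatorname{dist}(v,\mathcal L)\ge1/L$, and over admissible pairs supported within radius $L$.

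By Carathéodory's theorem, each $\mu_S$ and $\nu_S$ may be taken to have at most $\binom{d+D}{D}+1$ atoms. The shift, atoms, and weights then range over a compact semialgebraic set. The infimum is attained, and it is positive by Lemma 9.

By the Tarski–Seidenberg theorem, $\delta$ is semialgebraic. A semialgebraic function on a half-line is eventually bounded by a power of its argument (Bochnak et al., 1998, Proposition 2.6.1). Applied to $1/\delta$, this gives $\delta(L)\ge L^{-s}$ for some $s\ge0$ and all large $L$.

Take $L=1/r$ and $R^2=20(s+1)\log L$. For small $r$, we have $R\ge2B$ and $(H+1)R\le L$. Lemma 10 shows that every admissible pair satisfies

$$L^{-s}\le C\big(R^D\|(\mu-\nu)*\varphi\|_1+L^{-s-1}\big).$$

Hence $\Delta(v)\ge r^{s+1}$ for small $r$. ∎

**Lemma 12 (Links Hide Low Frequencies).** *If $\theta\in\mathcal L$, then $\Delta(\varepsilon\theta)\le e^{-c/\varepsilon^2}$ for small $\varepsilon$.*

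*Proof.* Fix a label. We first construct an admissible pair at shift $\theta$ whose Fourier transforms agree near zero. By addition, it suffices to construct such measures with masses $(a,a')$, for one load on one link $E$. Let $X=\bigcup_{e\in E}F_e$.

Choose $\kappa>0$ with $\kappa|E|$ smaller than every positive entry of $a$ and $a'$. For each $e=(S,T)\in E$, reserve mass $\kappa$ from both $a_S$ and $a'_T$. Put the rest of each positive $a_S$ at a point of $X\cap U_S$. Put the rest of each positive $a'_T$ at a point of $X\cap(\theta+U_T)$.

The difference $\rho_0$ of these two placements has total mass zero, so it is a combination of terms $\delta_x-\delta_{x'}$ with $x,x'\in X$. Since $X$ is connected, each term telescopes along a chain of intersecting flats. Thus $\rho_0=\sum_{e\in E}\rho_e$, where $\rho_e$ is finitely supported on $F_e$ and has total mass zero.

If $F_e$ is a point, then $\rho_e=0$, and we set $\tau_e=0$. Otherwise, choose a real integrable kernel $k$ on the direction space of $F_e$ whose Fourier transform equals $1$ on the unit ball. Let $k_h$ be its mass-preserving dilation by $h$, and set $\tau_e=\rho_e*k_h$. This signed measure is carried by $F_e$, has total mass zero, and satisfies $\widehat\tau_e(t)=\widehat\rho_e(t)$ for $\|t\|\le1/h$.

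Writing $\rho_e=\sum_jc_j\delta_{x_j}$, continuity of translation in $L^1$ gives

$$\|\tau_e\|=\Big\|\sum_jc_j\,k\big(\cdot-(x_j-x_1)/h\big)\Big\|_1\longrightarrow0\qquad(h\to\infty).$$

Fix $h$ so large that, for every $e$, the common mass $t_e$ of $\tau_e^+$ and $\tau_e^-$ is at most $\kappa$. Pick $x_e\in F_e$. Spend the reserves of $e=(S,T)$ by adding $\tau_e^-+(\kappa-t_e)\delta_{x_e}$ to $\mu_S$, and $\tau_e^++(\kappa-t_e)\delta_{x_e}$ to $\nu_T$. All masses are now correct. Moreover, $\mu-\nu=\sum_e(\rho_e-\tau_e)$, whose Fourier transform vanishes near zero.

Sum over the loads and dilate by $\varepsilon$. This gives an admissible pair at shift $\varepsilon\theta$ whose difference $\rho$ has $\widehat\rho(t)=0$ for $\|t\|\le\omega/\varepsilon$, with $\omega>0$ fixed.

Let $\chi$ be smooth, supported in the unit ball, and equal to $1$ on the ball of radius $1/2$. Then $\rho*\varphi=\rho*G$, where

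$$\widehat G(t)=e^{-\|t\|^2/2}\big(1-\chi(\varepsilon t/\omega)\big).$$

By (4), $\|\rho*\varphi\|_1\le2\|G\|_1\le e^{-c/\varepsilon^2}$. Average over the labels. ∎

**Lemma 13 (Moment Order).** *If $\ell(\theta)$ is finite, it is odd. For each integer $1\le j\le\ell(\theta)$, we have $m^*(\varepsilon\theta)\ge c\,\varepsilon^{-2j}$ for small $\varepsilon$.*

*Proof.* The reflection $J(x)=\theta-x$ exchanges $U_S$ and $\theta+U_S$. If $(\mu,\nu)$ has equal moments through degree $2k-1$, so does the admissible pair $\mu'=(\mu+J_*\nu)/2$, $\nu'=J_*\mu'$. This pair also agrees on every homogeneous polynomial of degree $2k$ in $x-\theta/2$. The first failure therefore cannot occur in even degree.

For each label, choose a finitely supported pair with equal moments through degree $j-1$, and dilate it by $\varepsilon$. After convolution with $\varphi$, the two densities divided by $\varphi(y)$ are the integrals of

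$$\exp\big(\varepsilon\langle x,y\rangle-\varepsilon^2\|x\|^2/2\big)$$

against the undilated measures. Both are at least $ce^{-C\|y\|}$.

The Taylor coefficient of $\varepsilon^i$ is a polynomial of degree at most $i$ in $x$. The two integrals thus differ by at most $C\varepsilon^j(1+\|y\|)^je^{C\|y\|}$. The one-sample $\chi^2$-divergence is consequently $O(\varepsilon^{2j})$. ∎

*Proof of Theorem 2.* Both $\mathcal L$ and $\mathcal M$ are closed cones. If $\theta$ lies outside one of them, then $\varepsilon\theta$ is at distance $c\varepsilon$ from it. Part 1 follows from Lemmas 7, 9, 11, and 13. Part 2 follows from Lemmas 7, 8, and 12. Part 3 follows from Theorem 1. ∎

### A.4 Simultaneous Recovery

*Proof of Theorem 3.* Choose $g_0\in\mathcal G$ within $1/m$ of $\beta$, and put $t=C\sqrt{\log m/m}$. By (5) and a union bound, with probability at least $1-1/m$ every $g\in\mathcal G$ satisfies

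$$W(g_0,g-g_0)\le t,\qquad W(g,g_0-g)\ge2\Delta(g_0-g)-t.$$

On this event, (2) gives

$$2\Delta(g_0-\hat\beta)-t\le W(\hat\beta,g_0-\hat\beta)\le\max_gW(g_0,g-g_0)\le t.$$

So $\Delta(g_0-\hat\beta)\le t$. Lemma 11 bounds the distance from $g_0-\hat\beta$ to $\mathcal L$ by $(2t)^{1/K}$. Lemma 8 bounds its distance to $\mathcal M$ by $C/\sqrt{\log m}$. Both sets are symmetric, and replacing $g_0$ by $\beta$ costs at most $1/m$. ∎

### A.5 Exact Exponent

*Proof of Theorem 4.* Here $\theta\in U_S+U_T$ exactly when at least one of the two spans contains $\theta$. A coupling with this property exists exactly when $p\ge1/2$. Now let $0<p<1/2$, and put $a_*=\arcsin(p/(1-p))$.

*Upper bound.* Fix $a\in(a_*,\pi/2)$. Put $t=2a/\varepsilon$ and $f(x)=\sin(t\langle\theta,x\rangle-a)$. When $U_S\perp\theta$, this function equals $-\sin a$ on $U_S$ and $\sin a$ on $\varepsilon\theta+U_S$. Every admissible pair therefore satisfies

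$$\int f\,d(\nu-\mu)\ge2(1-p)\sin a-2p>0.$$

Since $f*\varphi=e^{-t^2/2}f$, we get $\Delta\ge ce^{-t^2/2}$. Lemma 7 gives $m^*\le Ce^{4a^2/\varepsilon^2}$.

*Lower bound.* Fix $a\in(0,a_*)$. Extend $\sin t$ from $[-a,a]$ to a function $g$ with $g(t+2a)=-g(t)$. This function is bounded and $1$-Lipschitz. Its Fourier series is $\sum_kc_k\sin(\omega_kt)$, over positive odd $k$, where $\omega_k=k\pi/(2a)>1$ and

$$c_k=\frac2a\int_0^a\sin t\,\sin(\omega_kt)\,dt=\frac{2\cos a\,\sin(k\pi/2)}{a(\omega_k^2-1)}.$$

Evaluating the series at $t=a$ gives $\sum_k|c_k|=\sin a$.

Put $s=\varepsilon/2$ and $\tau=\sum_kc_k(\delta_{s\omega_k}-\delta_{-s\omega_k})$. Its positive and negative parts each have mass $\sin a$. Let $\Lambda$ be the standard Cauchy law, and put $\eta=p-(1-p)\sin a>0$. On the line $\mathbb R\theta$, with the origin moved to $s\theta$, define

$$\mu=(1-p)(\delta_{-s}+\tau^+)+\eta\Lambda,\qquad \nu=(1-p)(\delta_s+\tau^-)+\eta\Lambda.$$

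This pair is admissible. Supports orthogonal to $\theta$ use zero nuisance, and the others supply the remaining mass $p$. Coordinates orthogonal to $\theta$ are pure noise under both hypotheses, so we may work in one dimension.

The Cauchy term gives $(\mu*\varphi)(y)\ge c/(1+y^2)$. The Fourier transform of $\nu-\mu$ is $2i(1-p)(\sin st-g(st))$. It vanishes for $|t|\le a/s$, and it is bounded and Lipschitz uniformly in $s\le1$. By Plancherel,

$$\chi^2\le C\int(1+y^2)\,|((\nu-\mu)*\varphi)(y)|^2\,dy\le C\int_{|t|>a/s}(1+t^2)e^{-t^2}\,dt\le\frac C\varepsilon e^{-4a^2/\varepsilon^2}.$$

Thus $m^*\ge c\,\varepsilon\,e^{4a^2/\varepsilon^2}$. In both bounds, let $\varepsilon\to0$ and then $a\to a_*$. ∎

### A.6 Label Errors

*Proof of Corollary 5.* Suppose $\theta\notin V_z$, and choose a unit vector $w\perp V_z$ with $\langle w,\theta\rangle>0$. The function $\sin\langle w,y\rangle$ shows that

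$$2\Delta_z(\varepsilon\theta)\ge e^{-1/2}\sin(\varepsilon\langle w,\theta\rangle).$$

Lemmas 7 and 13 then give $m^*=\Theta(\varepsilon^{-2})$.

If $\theta\in V_z$ for every $z$, write $\theta=\sum_S\pi_z(S)x_S$ with $x_S\in U_S$. The pair $\mu_S=\pi_z(S)\delta_{x_S}$, $\nu_S=\pi_z(S)\delta_\theta$ has equal means. So $\ell>1$, and Lemma 13 gives $\ell\ge3$ and $m^*\ge c\,\varepsilon^{-6}$.

For the second claim, fix $z$ and a support $S_0$ with $\pi_z(S_0)>0$ and $\theta\in U_{S_0}$. Let $E$ contain $(S_0,T)$ and $(T,S_0)$ for every $T$ with $\pi_z(T)>0$. These flats contain $\theta$ and $0$ respectively, and they all lie in $F_{S_0S_0}=U_{S_0}$. Hence $E$ is a link, and $(\pi_z,\pi_z)$ is a load on it. So $\theta\in\mathcal L$, and Theorem 2 applies. ∎

### A.7 Parity on a Cone

*Proof of Proposition 6.* Use the coordinates $\zeta=(x_1+ix_2)/\sqrt2$ and $h=x_3$, and put $\omega=e^{2\pi i/n}$. Then

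$$U_j=\{\zeta=h\omega^j\},\qquad \theta+U_j=\{\zeta=(h-1)\omega^j\}.$$

At height $h=1/2$, the uniform measures on $\{\omega^j/2\}$ and $\{-\omega^j/2\}$ form an admissible pair. For even $n$, the two polygons coincide, and pairing $j$ with $j+n/2$ shows that $\theta$ is matched.

Let $n$ be odd. A monomial $\zeta^k\bar\zeta^l$ with $k+l<n$ has mean zero under both measures unless $k=l$. When $k=l$, the two means agree. Hence $\ell\ge n$, and Lemma 13 gives the lower bound.

For the upper bound, note that

$$r(h)=\frac{(h-1)^n-h^n+2^{1-n}}{1-2h}$$

is a polynomial of degree $n-2$, because its numerator vanishes at $h=1/2$. The degree-$n$ polynomial

$$q=\operatorname{Re}\zeta^n-h^n-(|\zeta|^2-h^2)\,r(h)$$

equals $0$ on every $U_j$ and $-2^{1-n}$ on every $\theta+U_j$.

For $\varepsilon\le1$, the polynomial $\varepsilon^nq(x/\varepsilon)$ has bounded coefficients. Fold any admissible pair at shift $\varepsilon\theta$ by Lemma 10, and integrate this polynomial against the folded pair. This gives

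$$2^{1-n}\varepsilon^n\le C\big(R^n\|(\mu-\nu)*\varphi\|_1+e^{-R^2/20}\big).$$

With $R^2=20(n+1)\log(1/\varepsilon)$, we obtain $\Delta(\varepsilon\theta)\ge c\,\varepsilon^n\log^{-n/2}(1/\varepsilon)$. Lemma 7 completes the proof. ∎
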